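\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof That 55 Additions Suffice\\
for \(3\times3\) Matrix Multiplication at Rank 23}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove by hand that \(3\times3\) matrices over any associative ring can be
multiplied with 23 multiplications and 55 additions or subtractions, sign
changes being free. The bound is due to Sidebottom and, independently, to
Karunaratne and Idamekorala, whose proofs expand a program by machine. We
derive their tensor from two short lemmas. A single identity, symmetric in
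three indices, gives two columns of the product with 15 multiplications, as
in the algorithm of Hopcroft and Kerr. Shifting one entry in that identity
gives the third column with eight more multiplications instead of nine.
The same formulas justify every gate, with 44 additions for the first two
columns and 11 for the third. We also replace the exhaustive search showing
that 55 is optimal for this one tensor, in its given coordinates, by a short
direct argument.

\medskip
\noindent\textbf{Keywords.}
Fast matrix multiplication; bilinear algorithms; additive complexity;
Hopcroft--Kerr algorithm.
\end{abstract}

\section{Introduction}

After Strassen's seven-product algorithm for \(2\times2\)
matrices~\cite{strassen}, Laderman multiplied \(3\times3\) matrices with 23
products~\cite{laderman}. Computer searches have recently brought the number
of additions at this rank down through 60, 59, 58 and
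56~\cite{stapleton,martensson,perminov,sun}. The value 55 was reached by
Sidebottom~\cite{sidebottom} and independently by Karunaratne and
Idamekorala~\cite{ki}, both working with Perminov's tensor
\texttt{cn122}~\cite{perminov}. The smaller counts 52 and
51~\cite{nielsen,sp} leave out the cost of a change of basis.

Both existing proofs are machine verifications. One checks the 729 Brent
identities in exact arithmetic~\cite{ki}; the other also checks the program
in Lean~4~\cite{sidebottom}. We give a proof that explains the tensor and
needs neither a computer nor any cited result.

\begin{theorem}[\cite{sidebottom,ki}]\label{thm:main}
Over every associative ring, the product of two \(3\times3\) matrices can be
computed with 23 multiplications and 55 additions or subtractions, where
copies and sign changes are free.
\end{theorem}

The idea is to treat the last column separately. Two columns cost 15
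products. We then add one entry of the last column to the right-hand factors
of three of these products, with suitable signs. The resulting errors are
repaired by two products that the last column needs anyway. Meanwhile, one
intermediate sum picks up a term of the last column at no cost in
multiplications. Table~\ref{tab:count} shows how the operations divide.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lrrr@{}}
\toprule
 & First two columns & Third column & Total\\
\midrule
Left additions & 13 & 0 & 13\\
Right additions & 11 & 3 & 14\\
Output additions & 20 & 8 & 28\\
\midrule
All additions & 44 & 11 & \textbf{55}\\
Multiplications & 15 & 8 & \textbf{23}\\
\bottomrule
\end{tabular}
\caption{Where the operations go.}
\label{tab:count}
\end{table}

The products below are Perminov's, and the networks were obtained by
rewriting those of~\cite{ki}. The bound of 15 products for two columns is
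due to Hopcroft and Kerr~\cite{hk}, in the dual form of Hopcroft and
Musinski~\cite{hm}. Burichenko determined the symmetry group
\(S_3\times\mathbb Z_2\) of the Hopcroft--Kerr algorithm~\cite{burichenko}.
Closest in spirit is Sedoglavic's construction of Laderman's tensor from
Strassen's~\cite{sedoglavic}. Our contribution is the description of the
55-addition algorithm as a symmetric two-column scheme with one shifted
entry, and the resulting proof. We do not improve the bound.

Section~\ref{sec:model} sets up notation. Section~\ref{sec:lemmas} proves
the two lemmas, and Section~\ref{sec:program} turns them into the program,
which completes the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:tensor}, which that proof does not use, identifies the
tensor and treats its optimality.

\section{Notation and cost model}
\label{sec:model}

Let \(A\) have rows \(a,b,c\) and let \(B\) have columns \(x,y,z\). The
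entries of \(AB\) are \(ax=a_1x_1+a_2x_2+a_3x_3\), \(ay\), and so on up to
\(cz\).

We use the three-stage model of~\cite{ki}. One linear network acts on the
entries of \(A\) and another on those of \(B\). Their values are multiplied
in pairs, and a third linear network combines the products. Each binary sum
or difference costs one addition, while copies and sign changes cost
nothing. The factor coming from \(A\) always stands on the left, so
commutativity of multiplication is never used.

Throughout, \((i,j,k)\) denotes an arbitrary ordering of \(1,2,3\).

\section{From two columns to three}
\label{sec:lemmas}

\subsection{A symmetric identity}

Let \(F=(f_{mn})\) be a \(3\times4\) matrix and \(G=(g_{mn})\) a
\(4\times3\) matrix, and suppose that \emph{every row of \(F\) and of \(G\)
sums to zero}. Write \(FG=(h_{mn})\). Define
\begin{gather*}
u_{ij}=f_{ij}-f_{ji},\qquad t_{ij}=u_{ij}+f_{i4},\\
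p_{ij}=g_{jj}-g_{ij},\qquad q_{ij}=g_{4k}-g_{ik},\qquad
r_{ij}=g_{ij}+g_{ji}+g_{4k}.
\end{gather*}
Then \(r_{ij}=r_{ji}\), and the zero sums in rows \(i\) and \(4\) of \(G\)
give, respectively,
\begin{equation}\label{eq:rel}
q_{ij}=r_{ij}+p_{ji},\qquad r_{ij}=-q_{ik}-q_{jk}.
\end{equation}
Form the products
\[
P_{ij}=f_{ij}\,p_{ij},\qquad Q_{ij}=t_{ij}\,q_{ij},\qquad
R_{ij}=u_{ij}\,r_{ij}.
\]
Since \(R_{ji}=-R_{ij}\), they require \(6+6+3=15\) multiplications.

\begin{lemma}\label{lem:sym}
The sums \(S_{ij}=Q_{ij}-R_{ij}+P_{ji}\) satisfy
\begin{equation}\label{eq:S}
S_{ij}=f_{ij}\,p_{ji}+f_{i4}\,q_{ij},
\end{equation}
and the entries of \(FG\) are
\begin{equation}\label{eq:h}
h_{ik}=S_{ij}-P_{ij}+P_{ik},\qquad h_{ii}=-S_{ij}-S_{ik}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rel}, \(Q_{ij}-R_{ij}=u_{ij}p_{ji}+f_{i4}q_{ij}\). Adding
\(f_{ji}p_{ji}\) gives \eqref{eq:S}. Row \(i\) of \(F\) sums to zero, so we
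may subtract \(g_{ik}\) from every entry in column \(k\) of \(G\) without
changing \(h_{ik}\). Thus
\[
h_{ik}=f_{ij}(g_{jk}-g_{ik})+f_{ik}\,p_{ik}+f_{i4}\,q_{ij}.
\]
The zero sums in rows \(i\) and \(j\) of \(G\) give
\(g_{jk}-g_{ik}=p_{ji}-p_{ij}\), and the first formula in \eqref{eq:h}
follows. The second follows from \(h_{ii}=-h_{ij}-h_{ik}\).
\end{proof}

\subsection{The first two columns}

Put \(d=b-a\), and pad the inputs so that all rows sum to zero:
\[
F=\begin{pmatrix}
a_1&a_2&-a_1-a_2-a_3&a_3\\
d_1&d_2&-d_1-d_2-d_3&d_3\\
c_1&c_2&-c_1-c_2-c_3&c_3
\end{pmatrix},
\qquad
G=\begin{pmatrix}
x_1&y_1&-x_1-y_1\\
x_2&y_2&-x_2-y_2\\
0&0&0\\
x_3&y_3&-x_3-y_3
\end{pmatrix}.
\]
These matrices only organize the formulas; the program does not compute
them in full. Because the third row of \(G\) is zero,
\begin{equation}\label{eq:two}
\begin{pmatrix}ax&ay\\ bx&by\\ cx&cy\end{pmatrix}
=
\begin{pmatrix}
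h_{11}&h_{12}\\ h_{11}+h_{21}&h_{12}+h_{22}\\ h_{31}&h_{32}
\end{pmatrix}.
\end{equation}
We also record two relations, immediate from the definition of \(t_{ij}\):
\begin{equation}\label{eq:pad}
t_{12}+b_1=a_1+a_2+a_3=-f_{13},\qquad
t_{21}+b_2=d_1+d_2+d_3=-f_{23}.
\end{equation}

\subsection{The third column}

We compute \(bz\) and \(cz\) from their definitions, so \(b_1z_1\) and
\(c_1z_1\) are available. The entry \(g_{13}\) occurs in three right-hand
factors. Subtracting \(z_1\) from it turns them into
\[
p'_{13}=p_{13}+z_1,\qquad q'_{12}=q_{12}+z_1,\qquad r'_{13}=r_{13}-z_1.
\]
Replace \(P_{13}\), \(Q_{12}\) and \(R_{13}=-R_{31}\) by
\begin{equation}\label{eq:shift}
P'_{13}=f_{13}\,p'_{13},\qquad
Q'_{12}=t_{12}\,q'_{12}+b_1z_1,\qquad
R'_{13}=u_{13}\,r'_{13}-c_1z_1,
\end{equation}
and let \(S'_{ij}\) be the resulting value of \(Q_{ij}-R_{ij}+P_{ji}\).

\begin{lemma}\label{lem:shift}
The formulas \eqref{eq:h} remain true with \(S'\) in place of \(S\) and
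\(P'_{13}\) in place of \(P_{13}\). Moreover, with \(v=p_{21}+z_1\),
\begin{equation}\label{eq:az}
az=S'_{12}+a_2(z_2-v)+a_3(z_3-q'_{12}).
\end{equation}
\end{lemma}

\begin{proof}
Let \(e=-f_{13}z_1=(a_1+a_2+a_3)z_1\). Since \(t_{12}+b_1=-f_{13}\) and
\(u_{13}+c_1=f_{13}\),
\[
P'_{13}=P_{13}-e,\qquad Q'_{12}=Q_{12}+e,\qquad R'_{13}=R_{13}+e.
\]
Hence \(S'_{12}=S_{12}+e\) and \(S'_{13}=S_{13}-e\). The two changes in
\(S_{31}=Q_{31}+R_{13}+P_{13}\) cancel, and the other \(S_{ij}\) are
untouched. In \eqref{eq:h}, the quantities \(S_{12},S_{13},P_{13}\) occur
only through \(S_{12}+S_{13}\), \(S_{12}+P_{13}\) and \(S_{13}-P_{13}\),
none of which changes. Finally, \eqref{eq:S} gives
\[
S'_{12}=a_2\,p_{21}+a_3\,q_{12}+(a_1+a_2+a_3)z_1
=a_1z_1+a_2\,v+a_3\,q'_{12},
\]
which is equivalent to \eqref{eq:az}.
\end{proof}

Thus \(az\) needs only two new products.

\section{The straight-line program}
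\label{sec:program}

We now prove Theorem~\ref{thm:main} by evaluating these formulas in a
suitable order. Displays are read row by row.

\subsection{Input networks}

On the left, \(f_{12},f_{14},f_{31},f_{32},f_{34}\) are the inputs
\(a_2,a_3,c_1,c_2,c_3\). The following \textbf{13} gates give the remaining
factors. The third row is \eqref{eq:pad}, and the other rows are
definitions.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
f_{21}=b_1-a_1, & f_{24}=b_3-a_3, & \\
u_{12}=f_{12}-f_{21}, & t_{12}=f_{14}+u_{12}, & t_{21}=f_{24}-u_{12},\\
f_{13}=-t_{12}-b_1, & f_{23}=-t_{21}-b_2, & \\
u_{13}=f_{13}-f_{31}, & t_{13}=f_{14}+u_{13}, & t_{31}=f_{34}-u_{13},\\
u_{23}=f_{23}-f_{32}, & t_{23}=f_{24}+u_{23}, & t_{32}=f_{34}-u_{23}.
\end{array}
\]

On the right, \(p_{31},p_{32},q_{31},q_{32}\) are the inputs
\(x_1,y_2,y_3,x_3\), and \textbf{14} gates suffice. The third row consists
of instances of \eqref{eq:rel}. So does the fourth, with the shift by
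\(z_1\) carried along. The other rows are definitions.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
p_{12}=y_2-y_1, & p_{21}=x_1-x_2, & p_{23}=x_2+y_2,\\
q_{13}=y_3-y_1, & q_{23}=x_3-x_2, & v=p_{21}+z_1,\\
r_{23}=q_{32}-p_{23}, & r_{12}=-q_{13}-q_{23}, & q_{21}=r_{12}+p_{12},\\
q'_{12}=r_{12}+v, & r'_{13}=-q'_{12}-q_{32}, & p'_{13}=q_{31}-r'_{13},\\
v_2=z_2-v, & v_3=z_3-q'_{12}. &
\end{array}
\]

\subsection{Products}

Form the 15 products of Lemma~\ref{lem:sym}, using
\(p'_{13},q'_{12},r'_{13}\) instead of \(p_{13},q_{12},r_{13}\). Also form
\(a_2v_2\), \(a_3v_3\), and \(b_nz_n\), \(c_nz_n\) for \(n=1,2,3\). This
makes \(15+2+6=\mathbf{23}\) multiplications.

\subsection{Output network}

Two additions give \(Q'_{12}\) and \(R'_{13}\) by \eqref{eq:shift}. Nine
more give two running sums:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
w_1=Q_{13}-R'_{13}, & w_2=w_1+P_{31}, & w_3=w_2-P'_{13},\\
w_4=w_3-P_{32}, & w_5=w_4+R_{23}, & w_6=w_5+P'_{13}+P_{23},\\
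w_7=Q'_{12}-R_{12}, & w_8=w_7+P_{21}. &
\end{array}
\]
By the definition of \(S'_{ij}\),
\[
w_2=S'_{13},\qquad w_8=S'_{12},\qquad
w_5=S'_{13}-P'_{13}+Q_{23}-S'_{23}.
\]
Eleven additions now evaluate the six expressions on the left below. In
each line the first equality is a regrouping by the definition of
\(S'_{ij}\), using \(R_{ji}=-R_{ij}\). The second is \eqref{eq:h} and
\eqref{eq:two}, which apply by Lemma~\ref{lem:shift}.
\begin{alignat*}{2}
-w_8-w_2&=-S'_{12}-S'_{13} &&=ax,\\
w_3+P_{12}&=S'_{13}-P'_{13}+P_{12} &&=ay,\\
Q_{23}-w_6-w_7&=(-S'_{12}-S'_{13})+(S'_{23}-P_{23}+P_{21}) &&=bx,\\
w_5-Q_{23}-Q_{21}-R_{12}&=(S'_{13}-P'_{13}+P_{12})+(-S'_{21}-S'_{23}) &&=by,\\
Q_{32}+w_6-w_1&=S'_{32}-P_{32}+P_{31} &&=cx,\\
Q_{31}+Q_{13}-w_4&=S'_{31}-P_{31}+P_{32} &&=cy.
\end{alignat*}
By \eqref{eq:az}, six further additions give the last column:
\[
az=w_8+a_2v_2+a_3v_3,\qquad
bz=b_1z_1+b_2z_2+b_3z_3,\qquad
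cz=c_1z_1+c_2z_2+c_3z_3.
\]
The output network uses \(2+9+11+6=\mathbf{28}\) additions. The whole
program uses \(13+14+28=55\), and Theorem~\ref{thm:main} is proved.\qed

\section{The tensor and its optimality}
\label{sec:tensor}

\subsection{Comparison with the published tensor}

In the row-major notation of~\cite{ki}, substitute
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
a=(-A_2,A_0,A_1), & b=(-A_5,A_3,A_4), & c=(-A_8,A_6,A_7),\\
x=(-B_6,B_0,B_3), & y=(-B_8,B_2,B_5), & z=(-B_7,B_1,B_4).
\end{array}
\]
Up to sign, the products \(M_0,\dots,M_{22}\) of that paper are then
\begin{gather*}
t_{12}q'_{12},\ R_{23},\ P_{12},\ c_3z_3,\ a_2v_2,\ Q_{13},\ Q_{31},\
P_{31},\ Q_{32},\ R_{12},\ c_1z_1,\ P'_{13},\\
b_1z_1,\ P_{23},\ b_2z_2,\ c_2z_2,\ P_{32},\ P_{21},\ u_{13}r'_{13},\
Q_{23},\ a_3v_3,\ b_3z_3,\ Q_{21},
\end{gather*}
and the output formulas agree. The two tensors therefore differ only by
signs and permutations, which do not affect costs.

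\subsection{No addition can be saved for this tensor}

The next statement was proved by exhaustive search
in~\cite{ki,sidebottom}. We follow their method of counting forms and
transposing, but name an obstruction in each case instead of searching.
It says nothing about other tensors or other coordinates.

\begin{proposition}
In the model of Section~\ref{sec:model}, networks computing the three
integer linear maps of Section~\ref{sec:program} need at least 13, 14 and
28 additions, respectively.
\end{proposition}

\begin{proof}
Consider linear forms up to sign, and call the inputs and outputs of a map
its \emph{required} forms. All their coefficients will lie in
\(\{0,\pm1\}\). If \(N\) required forms are not inputs, then at least \(N\)
gates are needed, and a network with exactly \(N\) gates computes required
forms only. In such a network, the first gate whose value involves a given
input \(\xi\) computes \(\pm\xi\pm\varphi\), where \(\varphi\) is a required
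form free of \(\xi\). We rule out \(N\) gates in three cases.

\emph{Left map.} Here \(N=12\). The required forms involving \(c_2\) are
\(c_2,u_{23},t_{32},t_{23}\). A gate for \(t_{23}\) must combine one of the
first three with a required form free of \(c_2\). But none of
\[
t_{23}+c_2=-d_1-d_2,\qquad t_{23}-u_{23}=d_3,\qquad t_{23}+t_{32}=d_3+c_3
\]
is required. So 13 gates are needed.

\emph{Right map.} Here \(N=13\). Take \(\xi=z_1\). Deleting \(z_1\) from
any of \(p'_{13},q'_{12},r'_{13},v_2,v_3\) leaves a form involving \(x_1\)
together with \(y_1\) or \(z_2\). The only required forms that involve
\(x_1\) but not \(z_1\) are \(x_1\) and \(x_1-x_2\). So 14 gates are needed.

\emph{Transposed output map.} This map has one input for each position in
\(AB\) and one output for each product. Ten products contribute to a single
position. The other \(N=13\) contribute to the following positions.
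\[
\begin{array}{ll@{\qquad}ll@{\qquad}ll}
P'_{13}:&12,22,32 & P_{21}:&11,13 & Q_{23}:&21,22\\
Q_{13}:&11,12,21,22 & t_{12}q'_{12}:&11,13,21 & P_{23}:&21,31\\
u_{13}r'_{13}:&11,12,21,22,32 & R_{12}:&11,13,21,22 & R_{23}:&21,22,31\\
c_1z_1:&11,12,21,22,32,33 & b_1z_1:&11,13,21,23 & P_{32}:&21,22,31,32\\
P_{31}:&11,12,21,22,31,32 & & & &
\end{array}
\]
Take \(\xi\) to be position 12, which occurs only in the first column of
lists. Deleting it never leaves a single position or another of the lists.
So 14 gates are needed.

Finally, take an \(L\)-gate network for the output map and assume that no
gate is unused. Every one of its 23 inputs is used, and it has \(2L+9\)
wires, counting those to the outputs. Reversing the wires computes the
transposed map; this is the transposition principle~\cite{bcs}. Each of the
\(L+23\) gates and inputs then costs one addition fewer than its number of
outgoing wires, for a total of \((2L+9)-(L+23)=L-14\). Hence \(L\ge28\).
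\end{proof}

\section{Statement on AI assistance}

This note was prepared by an AI system, which found the decomposition in
Section~\ref{sec:lemmas} by studying the products printed in~\cite{ki}.
None of the proofs relies on running a program.

\end{document}
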